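# A POLYNOMIAL NON-MONOTONE TRUST-REGION METHOD FOR BI-LIPSCHITZ EQUATIONS WITH CONTROLLED DETERMINANT, AND WHY IT CANNOT BE DERANDOMIZED IN LIMITED PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global cost of solving a bound-constrained equation $H(x)=0$ in $n$ unknowns when $H$ is bi-Lipschitz with condition number $K$, but need not be monotone or smooth. We assume that the Newton paths remain feasible and that the Jacobian determinant grows along them by at most a factor $D$. A trust-region method with random trial steps and a non-monotone acceptance test then halves the residual with $O(DK^2n^2\log(2nK))$ evaluations, with high probability. It uses only values of $\|H\|$ and tolerates polynomially small errors in them.

At such accuracy, randomness cannot be avoided. For every fixed $a$ there is a condition number $K=n^{O(1)}$ such that any deterministic method that evaluates $H$ at points of norm at most $K^a$, with errors up to $K^{-a}$, needs $2^{\Omega(n)}$ evaluations in the worst case. This holds for $C^\infty$ maps with constant determinant, even if all derivatives are supplied exactly. The proof rests on a nonlinear dimension reduction for adaptively chosen points. We also apply the algorithm to a class of nonsmooth mixed complementarity problems.

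**Key words.** nonsmooth equation, non-monotone trust-region method, global complexity, randomized algorithm, lower bound, mixed complementarity problem.

**AMS subject classifications.** 65H10, 65Y20, 68W20, 90C33, 90C56

## 1. Introduction.

We consider the system

$$H(x)=0,\qquad x\in X, \tag{1.1}$$

where $H:X\to\mathbb R^n$ and $X=[l,u]\subset\mathbb R^n$ is a box with possibly infinite bounds $l_i<u_i$.

Ulbrich [19] globalizes the semismooth Newton method [17] for (1.1) by a non-monotone trust-region scheme. His theory needs a continuously differentiable merit function $\|H\|^2/2$, and it does not bound the length of the global phase. His experiments indicate that non-monotonicity matters a great deal. We ask whether a non-monotone method can solve regular equations of this type in polynomially many steps, without any smoothness of the merit function.

Our assumptions are as follows.

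- **(A1)** There is $K\ge1$ with $\|x-x'\|\le\|H(x)-H(x')\|\le K\|x-x'\|$ for all $x,x'\in X$.
- **(A2)** The set $Y=H(X)$ is star-shaped with respect to $0$.
- **(A3)** There are $D\ge1$ and $\kappa\ge0$ such that $J(y)=|\det H'(H^{-1}(y))|$ satisfies
$$J(ty)\le D\,t^{-\kappa}J(y)\qquad\text{for almost all }(y,t)\in Y\times(0,1).$$

In (A1) we have scaled $H$ so that the lower constant is one. Assumption (A2) says that the Newton paths $t\mapsto H^{-1}(ty)$ exist in $X$. For $X=\mathbb R^n$ it follows from (A1) by invariance of domain.

Assumption (A3) concerns a single scalar function, which the algorithm never evaluates. It holds with $D=1$ and $\kappa=0$ if $H$ is a multiple of a volume-preserving map, or is positively homogeneous about its zero. It also holds, with $\kappa=L\sup_Y\|y\|$, if $Y$ is bounded and $|\ln J(y)-\ln J(y')|\le\ln D+L\|y-y'\|$. The Jacobian matrix itself may oscillate on all scales.

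We prove two main results.

1. Under (A1)–(A3), a randomized non-monotone trust-region method finds a point with $\|H(x)\|\le\varepsilon$. With high probability, the number of evaluations is polynomial in $n$, $K$, $D$, $\kappa$ and $\log(R_0/\varepsilon)$, where $R_0$ bounds the initial residual (Theorem 4.4).
2. Deterministic methods that work with $O(\log K)$ digits need $2^{\Omega(n)}$ evaluations, already for $X=\mathbb R^n$, $D=1$, $\kappa=0$ and $K=n^{O(1)}$ (Theorem 5.5).

The randomized method works at the same precision. Randomness therefore gives an exponential saving in the solution of nonlinear equations (Corollary 5.6). The classical example of such a separation is the computation of the volume of a convex body [3, 4].

If $H'$ is Lipschitz continuous with constant $L$ and $\|H'(x)^{-1}\|\le1$, then $O(1+L\|H(x_0)\|)$ damped or regularized Newton steps reach the region of quadratic convergence [14, 16]. For lower bounds on smooth systems, see [20]. The upper bounds give no information when $L$ is very large or infinite. For Lipschitz merit functions, randomized methods efficiently find Goldstein-stationary points [21], and deterministic methods admit no dimension-free bound for that task [10]. Such points need not have a small residual. We know of no earlier polynomial bound for the class (A1)–(A3).

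Several of our ingredients have precedents. The acceptance test is that of Metropolis et al. [13], which underlies polynomial methods for convex optimization [11]. Hitting times are used in place of mixing times in [22]. The work closest to our upper bound is [1], where hit-and-run is shown to mix rapidly on measure-preserving bi-Lipschitz images of convex bodies, under a curvature condition on the boundary. We need no curvature condition, and we replace measure preservation by the one-sided condition (A3).

The lower bound uses the exponential bound for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis [8]. Their maps are not required to be invertible. In our instances, by contrast, every Jacobian has condition number at most $K$, and the solution is the only stationary point of the merit function. The link between the two settings is a dimension reduction for adaptively chosen points (Theorem 5.3). Linear maps cannot provide such a reduction, cf. [7].

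Section 2 lists the published results that we use. The algorithm is developed in section 3 and analyzed in section 4. Section 5 contains the lower bound, and section 6 treats mixed complementarity problems.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_*$ for the nuclear norm, and $r(x)=\|H(x)\|$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

## 2. Some Results from Geometry and Query Complexity.

We use Rademacher's theorem, the change-of-variables formula for bi-Lipschitz maps, and Kirszbraun's extension theorem [5]. Under (A1), the function $J$ is thus defined almost everywhere on $Y$, with $1\le J\le K^n$.

The next statement is the subspace form of the Johnson–Lindenstrauss lemma. A random projection has the stated property with probability tending to one.

**PROPOSITION 2.1** [2, 9]. *There is $c>0$ such that the following holds for all large $k$. Given at most $2^{ck}$ subspaces of $\mathbb R^k$ of dimension at most $ck$, and an integer $k'\in[k/5,4k/5]$, there is an orthogonal projection $P$ of rank $k'$ such that*

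$$\|Pv\|\ge\|v\|/3,\qquad\|v-Pv\|\ge\|v\|/3$$

*for every $v$ in any of these subspaces.*

**DEFINITION 2.2.** An *online rule for $N$ inputs* is a deterministic procedure that receives up to $N$ inputs and answers each one before it sees the next. Answers may depend on earlier inputs. The rule is *$L$-Lipschitz* if, for every input sequence, the distance between any two answers is at most $L$ times the distance between the corresponding inputs.

**PROPOSITION 2.3** [8]. *There are $M_0,\gamma_0,c_0>0$ such that for all large $k$ there is an online rule for $2^{c_0k}$ inputs $t\in[0,1]^k$, with answers $\varphi\in[0,1]^k$, that is $M_0$-Lipschitz in the maximum norm and always satisfies $\|\varphi-t\|_\infty\ge\gamma_0$.*

This is the adversary form of the lower bound for approximate fixed points. The query game has finite length and is therefore determined. If no such rule existed, some deterministic algorithm would find a $\gamma_0$-approximate fixed point of every $M_0$-Lipschitz self-map of the cube within $2^{c_0k}$ evaluations.

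## 3. Development of the Algorithm.

As in [19], the trust region is a cube $[-\Delta,\Delta]^n$. We draw the trial step $s$ from the density

$$q(s)=\prod_{i=1}^n\frac1\Delta\cos^2\Big(\frac{\pi s_i}{2\Delta}\Big)\quad\text{for }\|s\|_\infty\le\Delta,\qquad q(s)=0\quad\text{otherwise}.$$

This density is continuously differentiable. Direct integration gives

$$\int_{q>0}\frac{(\theta^T\nabla q)^2}{q}\,ds=\frac{\pi^2}{\Delta^2}\qquad\text{for }\|\theta\|=1. \tag{3.1}$$

We keep the trial points feasible by reflection. Let $\Pi:\mathbb R^n\to X$ reflect each coordinate repeatedly at its finite bounds until it lies in $[l_i,u_i]$. Then $\Pi$ is 1-Lipschitz and fixes every point of $X$.

Let $\bar q(x,\cdot)$ be the density of $\Pi(x+s)$. Since $q$ is even in each variable, $\bar q(x,x')=\bar q(x',x)$. In coordinate $i$, a point has at most $2(1+\Delta/(u_i-l_i))$ preimages in an interval of length $2\Delta$. Hence

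$$\bar q(x,x')\le\prod_{i=1}^n\frac4{\min\{\Delta,u_i-l_i\}}. \tag{3.2}$$

The algorithm sees only values $\tilde r(x)$ with $|\tilde r(x)-r(x)|\le\delta$. The errors are otherwise arbitrary.

**ALGORITHM 3.1 (RANDOMIZED NON-MONOTONE TRUST-REGION METHOD).**

1. Choose $x\in X$, $R_0\ge r(x)$ and $0<\varepsilon<R_0$. Evaluate $\tilde r(x)$ and set $R:=R_0$.
2. If $R\le\varepsilon$, STOP. Otherwise set
$$\tau:=\frac R{16(n+\kappa)},\qquad\Delta:=\frac\tau{K\sqrt n}.$$
3. If $\tilde r(x)\le3R/8$, set $R:=R/2$ and go to Step 2.
4. Draw $s$ with density $q$ and an independent standard exponential variable $E$. Evaluate $\tilde r$ at $x^+:=\Pi(x+s)$.
5. If $\tilde r(x^+)\le\tilde r(x)+\tau E$, set $x:=x^+$. Go to Step 3.

A *phase* consists of the iterations with one value of $R$. If $\delta\le\varepsilon/8$, then $r(x)\le R$ whenever Step 2 is reached. In particular, the output satisfies $r(x)\le\varepsilon$. The constant $D$ need not be known.

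## 4. Global Complexity.

Assume (A1)–(A3) and fix a phase. Put $\omega(x)=e^{-r(x)/\tau}$. Let $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ refer to $L^2(X,\omega\,dx)$.

Let $\bar x$ be the solution. Then $r(x)\ge\sum_i|x_i-\bar x_i|/\sqrt n$, so

$$\int_X\omega\,dx\le\prod_{i=1}^n\min\{2Kn\Delta,\,u_i-l_i\}. \tag{4.1}$$

We begin with a Hardy inequality along the Newton paths.

**LEMMA 4.1.** *Let $g\in C^1(\mathbb R^n)$ have a bounded gradient and vanish on $\{x\in X;\ r(x)\le R/8\}$. Then*

$$\int_Xg^2\omega\,dx\le16D\tau^2\int_X\|\nabla g\|^2\omega\,dx .$$

*Proof.* Substitute $H(x)=t\theta$ with $\|\theta\|=1$. By (A2), for each $\theta$ the variable $t$ ranges over an interval starting at $0$. The measure $\omega\,dx$ becomes $\mu_\theta(t)\,dt\,d\theta$, where

$$\mu_\theta(t)=t^{n-1}e^{-t/\tau}/J(t\theta).$$

Put $t_0=R/8=2(n+\kappa)\tau$. For almost all $\theta$ and almost all $t_0\le t'\le t$ in this interval, (A3) gives

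$$\frac{\mu_\theta(t)}{\mu_\theta(t')}\le D\Big(\frac t{t'}\Big)^{n+\kappa}e^{-(t-t')/\tau}\le De^{-(t-t')/(2\tau)} .$$

Here we used $\ln(t/t')\le(t-t')/t_0$.

The function $G(t)=g(H^{-1}(t\theta))$ is Lipschitz and vanishes for $t\le t_0$. Therefore

$$|G(t)|\sqrt{\mu_\theta(t)}\le\sqrt D\int_{t_0}^t|G'(t')|\sqrt{\mu_\theta(t')}\;e^{-(t-t')/(4\tau)}\,dt'.$$

Young's convolution inequality yields $\int G^2\mu_\theta\le16D\tau^2\int(G')^2\mu_\theta$. Since $H^{-1}$ is 1-Lipschitz, $|G'(t)|\le\|\nabla g(H^{-1}(t\theta))\|$. Integration over $\theta$ completes the proof. □

The *exact chain* is the Markov chain obtained by repeating Steps 4 and 5 with $\tilde r=r$. It accepts $x^+$ with probability $\min\{1,\omega(x^+)/\omega(x)\}$. Since $\bar q$ is symmetric, its transition operator $\mathcal P$ is self-adjoint on $L^2(X,\omega\,dx)$. Moreover,

$$|r(x^+)-r(x)|\le K\sqrt n\,\Delta=\tau, \tag{4.2}$$

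so every trial point is accepted with probability at least $1/e$. We set

$$\lambda=\frac1{1100\,DK^2n},\qquad\Lambda=16(n+\kappa)+3+n\ln(8Kn).$$

**LEMMA 4.2.** *If $f:X\to\mathbb R$ is bounded, measurable, and zero on $\{r\le R/4\}$, then $\langle f,f-\mathcal Pf\rangle_\omega\ge\lambda\|f\|_\omega^2$.*

*Proof.* Define

$$g(x)=\int f(\Pi(x+s))\,q(s)\,ds,\qquad V(x)=\int\big(f(\Pi(x+s))-f(x)\big)^2q(s)\,ds .$$

Then $(f-g)^2\le V$ on $X$. The function $g$ is continuously differentiable, and for $x\in X$

$$\nabla g(x)=-\int\big(f(\Pi(x+s))-f(x)\big)\nabla q(s)\,ds .$$

The Cauchy–Schwarz inequality and (3.1) give $\|\nabla g\|^2\le\pi^2V/\Delta^2$.

By (4.2) and $\tau\le R/8$, the function $g$ vanishes on $\{r\le R/8\}$. Lemma 4.1 now shows that

$$\|f\|_\omega\le\|f-g\|_\omega+\|g\|_\omega\le\big(1+4\pi K\sqrt{Dn}\big)\|\sqrt V\|_\omega\le14K\sqrt{Dn}\,\|\sqrt V\|_\omega .$$

By reversibility and the bound on the acceptance probability,

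$$\langle f,f-\mathcal Pf\rangle_\omega\ge\frac1{2e}\int_XV\omega\,dx .$$

The assertion follows since $2e\cdot14^2<1100$. □

**LEMMA 4.3.** *Start the exact chain at a point $x$ with $r(x)\le R$. The probability that it does not visit $\{r\le R/4\}$ within $2T$ steps is at most $e^{\Lambda-\lambda T}$.*

*Proof.* Let $B=\{r>R/4\}$ and $\mathcal P_B=1_B\mathcal P1_B$. This operator is self-adjoint and preserves nonnegativity. For bounded $f$, Lemma 4.2 gives

$$|\langle f,\mathcal P_Bf\rangle_\omega|\le\langle|f|,\mathcal P_B|f|\rangle_\omega\le(1-\lambda)\|f\|_\omega^2 .$$

Hence $\|\mathcal P_B\|\le1-\lambda$.

The first $T$ trial points are all rejected with probability at most $(1-1/e)^T\le e^{-\lambda T}$. The first accepted point has a density $\phi\le e\,\bar q(x,\cdot)$, supported in $\{r\le R+\tau\}$. From that point on, the chain stays in $B$ for $T$ steps with probability

$$\int_X\phi\,\mathcal P_B^T1\,dx\le\sup\frac\phi\omega\cdot(1-\lambda)^T\int_X\omega\,dx\le e^{R/\tau+2}(8Kn)^ne^{-\lambda T},$$

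by (3.2) and (4.1). The sum of the two probabilities is at most $e^{\Lambda-\lambda T}$. □

**THEOREM 4.4.** *Let* (A1)–(A3) *hold and let $0<\eta<1$. Put*

$$\ell=\Big\lceil\log_2\frac{R_0}\varepsilon\Big\rceil,\qquad T=\Big\lceil\frac{\Lambda+\ln(2\ell/\eta)}\lambda\Big\rceil,\qquad N=2T\ell,$$

*and assume $\delta\le\eta\varepsilon/(128(n+\kappa)N)$. Then, with probability at least $1-\eta$, Algorithm* 3.1 *stops with $\|H(x)\|\le\varepsilon$ after at most*

$$N=O\Big(DK^2n\,\big(n\log(2nK)+\kappa+\log(\ell/\eta)\big)\,\ell\Big)$$

*trial steps. All evaluations take place in $X$.*

*Proof.* In each phase, run the exact chain for $2T$ steps, from the same point and with the same $s$ and $E$ as the algorithm. By Lemma 4.3, it misses $\{r\le R/4\}$ with probability at most $\eta/(2\ell)$.

The two processes make the same decisions unless, at some step of the exact chain,

$$|r(x)-r(x^+)+\tau E|\le2\delta .$$

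At each step this has probability at most $4\delta/\tau\le64(n+\kappa)\delta/\varepsilon$.

If neither event occurs, the phase ends within $2T$ steps, because $r(x)\le R/4$ implies $\tilde r(x)\le3R/8$. There are $\ell$ phases, so the total failure probability is at most $\eta/2+\eta/2$. □

The next two examples show that neither the acceptance test nor (A2) can be dispensed with. In both we write $x=(x_1,x')$.

**EXAMPLE 4.5.** Let $X=\mathbb R^n$ and $H(x)=2(x_1-\|x'\|-1,\ x')$. Then (A1)–(A3) hold with $K=4$, $D=1$ and $\kappa=0$.

If $r(s)\le r(0)$, then $\|s'\|\le s_1\le\Delta$. The variables $s_i^2/\Delta^2$ are independent, lie in $[0,1]$, and have mean $1/3-2/\pi^2>1/8$. For $n\ge17$, Hoeffding's inequality bounds the probability of $r(s)\le r(0)$ by $e^{-(n-1)/128}$, whatever $\Delta$ is.

With these trial steps, any rule that never exceeds the initial residual therefore needs exponential expected time to leave $0$. This applies to monotone acceptance and to the non-monotone rules of [6, 19]. □

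**EXAMPLE 4.6.** Let $X=[0,1]\times[-1,1]^{n-1}$ and $z\in\{\pm\frac12\}^{n-1}$. Define $H(x)=(y_1,y')$ by

$$y_1=x_1+1-\tfrac32\max\{0,1-4\|x'-z\|_\infty\},\qquad y'=x'-\max\{0,1-2y_1\}\,z .$$

This is a composition of two shears. A multiple of it satisfies (A1) with $K=O(n)$ and has constant determinant. Its zero $(\frac12,z)$ is feasible.

Near every feasible $x$ with $\|x'-z\|_\infty>1/4$ we have $H(x)=x+e_1$. For uniformly random $z$, any method with $N$ feasible evaluations thus finds a residual below $1$ with probability at most $2^{1-n}N$. With the bounds removed, Theorem 4.4 applies. When (A2) fails, insisting on feasibility can therefore cost an exponential factor. □

## 5. A Lower Bound for Deterministic Methods.

We shall answer all queries by vectors in an affine hyperplane that misses the origin. The answers must still fit a bi-Lipschitz map. The main task is therefore to reduce the dimension of an adaptively chosen point set.

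### 5.1. Online Dimension Reduction.

We first perturb vectors online so that many of their coordinates stay away from zero.

**LEMMA 5.1.** *There is $c_1>0$ such that for all large $k$ there is an online rule $z\mapsto u$ on $\mathbb R^k$, for $2^{c_1k}$ inputs, with these properties:*

(a) *it is $k^2$-Lipschitz in the maximum norm;*

(b) *$\|u-z\|_\infty\le1/(6k)$;*

(c) *$|u_j|\ge k^{-3}$ for more than $c_1k$ indices $j$.*

*Proof.* Let $\Sigma$ be the set of $c_1k$-sparse vectors. For small $c_1$, Proposition 2.1 provides a projection $P$ of rank $\lfloor k/2\rfloor$ with $\|Pv\|\ge\|v\|/3$ on $\Sigma-\Sigma$. Put $P^\perp=I-P$. By Kirszbraun's theorem there is a 3-Lipschitz map $G:\operatorname{range}P\to\ker P$ with $P^\perp v=G(Pv)$ for $v\in\Sigma$.

The map $t(z)=P^\perp z-G(Pz)$ is 4-Lipschitz and vanishes on $\Sigma$. It also satisfies $t(z-\varphi)=t(z)-\varphi$ for $\varphi\in\ker P$. Identify $\ker P$ isometrically with $\mathbb R^{k'}$, where $k'=\lceil k/2\rceil$.

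Given $z$, let $\hat t$ be the projection of $t(z)$ onto $[0,1]^{k'}$. Submit $\hat t$ to the rule of Proposition 2.3, receive $\varphi$, and set $u=z-\varphi$. Then

$$\|t(u)\|=\|t(z)-\varphi\|\ge\|\hat t-\varphi\|\ge\gamma_0 .$$

Thus $\operatorname{dist}(u,\Sigma)\ge\gamma_0/4$. It follows that more than $c_1k$ coordinates of $u$ have modulus at least $\gamma_0/(4\sqrt k)$. Also $\|u-z\|\le\sqrt k$, and the rule is $(1+4M_0k)$-Lipschitz in the maximum norm.

Finally, apply this rule to $6k^{3/2}z$ and divide the answer by $6k^{3/2}$. For large $k$ this gives (a)–(c). □

Let $\mathcal V$ be a countably infinite set with a fixed linear order. Denote by $W_s$ the set of $s$-sparse vectors $p\in[0,1]^{\mathcal V}$ with $\max_vp_v=1$. The next lemma reduces the bound on the size of the support by a constant factor.

**LEMMA 5.2.** *There are $\vartheta<1$ and $c_2>0$ such that for all large $s$ there is an online rule $p\mapsto p'$ from $W_s$ to $W_{\lfloor\vartheta s\rfloor}$, for $2^{c_2s}$ inputs, that is $s^7$-Lipschitz in the maximum norm and satisfies $\operatorname{supp}p'\subset\operatorname{supp}p$.*

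*Proof.* Let $p_{(1)}\ge\dots\ge p_{(s+1)}=0$ be the largest entries of $p$. Put $w_i=p_{(i)}-p_{(i+1)}$ for $1\le i\le s$, so that $\sum_iw_i=1$. If $w_i>0$, the set $S_i$ of positions of the $i$ largest entries is well defined and lies in $\operatorname{supp}p$. Let $v_i$ be its least element.

Put $k=\lfloor s/2\rfloor$ and $z_j=w_{2j-1}-w_{2j}$ for $1\le j\le k$. Obtain $u$ from Lemma 5.1. With $[t]=\max\{0,\min\{t,1\}\}$, define

$$w'_{2j-1}=w_{2j-1}\,[1+k^3u_j],\qquad w'_{2j}=w_{2j}\,[1-k^3u_j],$$

and $w'_s=w_s$ if $s$ is odd. The answer is

$$p'_v=\min\Big\{1,\ 2s\sum_{i:\ w_i>0,\ v_i=v}w_i'\Big\}.$$

By Lemma 5.1(c), more than $c_1k$ of the $w'_i$ vanish. Hence $p'$ is $\vartheta s$-sparse with $\vartheta=1-c_1/3$.

If $u_j\ge0$, then Lemma 5.1(b) gives $w'_{2j-1}=w_{2j-1}\ge w_{2j}-1/(2s)$. The case $u_j\le0$ is symmetric. Therefore

$$\max_iw_i'\ge\max_iw_i-\frac1{2s}\ge\frac1{2s},$$

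and so $\max_vp'_v=1$.

Now consider two inputs with $\|p-\tilde p\|_\infty=\zeta$. Then $|w_i-\tilde w_i|\le2\zeta$, and Lemma 5.1(a) gives $|w'_i-\tilde w'_i|\le(2+4k^5)\zeta$. If $w_i>2\zeta$, then $\tilde w_i>0$ and $\tilde S_i=S_i$, so $\tilde v_i=v_i$. Otherwise $w'_i+\tilde w'_i\le6\zeta$. Summing over $i$, we obtain

$$\|p'-\tilde p'\|_\infty\le2s^2(6+4k^5)\zeta\le s^7\zeta .\qquad\square$$

**THEOREM 5.3.** *For every integer $m\ge1$ there are $C,c>0$ such that the following holds for all large $n$. Let $d=\lfloor n/(4m)\rfloor$, $N\le2^{cn}$, and $\rho_1,\dots,\rho_m>0$. Suppose that $x_1\in\mathbb R^n$ is given and that each $x_{i+1}\in\mathbb R^n$ is a prescribed function of the answers $f_1,\dots,f_i$, where $f_i=(f_i^1,\dots,f_i^m)\in(\mathbb R^d)^m$. Then the answers can be chosen so that, for all $i,i'\le N$ and $j\le m$,*

$$\|f^j_i-f^j_{i'}\|\le n^C\|x_i-x_{i'}\|, \tag{5.1}$$

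$$\|x_i-x_{i'}\|\ge\rho_j\quad\Longrightarrow\quad\|f_i^j-f^j_{i'}\|\ge\rho_j . \tag{5.2}$$

*Proof.* We use an independent copy of the following construction for each $j$. It receives $\hat x_i=\sqrt n\,x_i/\rho_j$.

*1. A cover.* Let $\mathcal V$ consist of the open unit cubes of the $n+1$ grids

$$\mathbb Z^n+\frac h{n+1}(1,\dots,1),\qquad 0\le h\le n .$$

Define

$$p^0_v(x)=\min\{1,\ 2(n+1)\operatorname{dist}_\infty(x,\mathbb R^n\setminus v)\}.$$

Each coordinate of $x$ is closer than $1/(2n+2)$ to a grid value for at most one $h$. Some $h$ is excluded by no coordinate, so $p^0(x)\in W_{n+1}$. The map $p^0$ is $2(n+1)$-Lipschitz.

*2. Thinning.* Pass the vectors $p^0(\hat x_i)$ through the rules of Lemma 5.2 in succession, until the sparsity bound first reaches a value $s\le d/4$. The number of rules is bounded in terms of $m$, and each accepts at least $2^{c_2d/4}$ inputs. For small $c$ we obtain online vectors $p_i\in W_s$ with

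$$\|p_i-p_{i'}\|_\infty\le n^{O(1)}\|\hat x_i-\hat x_{i'}\| .$$

Every cube in $\operatorname{supp}p_i$ contains $\hat x_i$.

*3. Codes.* Let $Q=n^{60m}$. Give each $v\in\mathcal V$ an independent, uniformly distributed code $\xi_v\in\{1,\dots,Q\}^d$, and answer

$$f_i^j=\rho_j\sum_v(p_i)_v\,\xi_v .$$

Then (5.1) holds with some $C=C(m)$. We show that (5.2) holds with positive probability.

First, for every subspace $Z\subset\mathbb R^d$ of dimension at most $d/2$,

$$\operatorname{Prob}\big(\operatorname{dist}(\xi_v,Z)<1\big)\le(16d/Q)^{d/2}\le n^{-5n}. \tag{5.3}$$

Indeed, the unit cubes centered at the codes in question lie in a box with $\dim Z$ sides of length $4Q\sqrt d$ and all other sides of length $4\sqrt d$. Comparing volumes gives the first inequality. The second holds for large $n$.

Call a nonempty set of at most $s$ cubes a *clique* if the cubes have a common point. All cubes of a clique contain a common open cell of the grid $(n+1)^{-1}\mathbb Z^n$. Each cube contains $(n+1)^n$ cells, and each cell lies in $n+1$ cubes. Hence a cube belongs to at most $\Gamma=(n+1)^n2^{n+1}$ cliques.

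Reveal the codes one at a time, when they are first needed. Only finitely many histories are possible. We say that a clique is *opened* immediately before the first of its codes is revealed. In each copy at most $Ns\Gamma$ cliques are opened. List them in order of opening.

Fix two positions in this list, and condition on the history up to the later opening. This determines the two cliques, say $\sigma$ and the later one $\sigma'$. The codes not yet revealed, which include all codes of $\sigma'$, are still independent and uniform. Suppose that $\sigma\cap\sigma'=\emptyset$. By (5.3), except with probability $sn^{-5n}$, we have

$$\operatorname{dist}\big(\xi_v,\ \operatorname{span}\{\xi_{v'};\ v'\in\sigma\cup\sigma',\ v'\ne v\}\big)\ge1\qquad\text{for all }v\in\sigma'. \tag{5.4}$$

For $c\le1$ and large $n$ we have $ms(Ns\Gamma)^2\le n^{3n}$. There is thus a choice of codes for which (5.4) holds for all disjoint pairs of opened cliques in all copies.

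Finally, let $\|x_i-x_{i'}\|\ge\rho_j$. Then $\hat x_i$ and $\hat x_{i'}$ lie in no common open unit cube. The supports of $p_i$ and $p_{i'}$ are therefore disjoint opened cliques. The one opened later carries a coefficient equal to $1$, so (5.4) gives (5.2). □

### 5.2. The Hard Equations.

Once the method has finished, we interpolate the answers by two shears. This device goes back to Klee [12].

**LEMMA 5.4.** *There is $c_3>0$ such that the following holds for all large $n$. Let $M\ge5$ and $N\le2^{c_3n}$, and let $x_i,y_i\in\mathbb R^n$, $1\le i\le N$, satisfy*

$$M^{-1}\|x_i-x_{i'}\|\le\|y_i-y_{i'}\|\le M\|x_i-x_{i'}\| . \tag{5.5}$$

*Then there is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$ with $\det\Phi'\equiv1$ such that $\Phi$ and $\Phi^{-1}$ are $25M^2$-Lipschitz and $\Phi(x)=y_i+x-x_i$ near each $x_i$.*

*Proof.* Apply Proposition 2.1, with rank $\lfloor n/2\rfloor$, to the lines spanned by the differences $x_i-x_{i'}$ and $y_i-y_{i'}$. Put $P^\perp=I-P$. The assignments

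$$g_1(Px_i)=P^\perp(y_i-x_i),\qquad g_2(P^\perp y_i)=P(y_i-x_i)$$

are well defined and $3(M+1)$-Lipschitz.

Extend them as constants to sufficiently small balls, apply Kirszbraun's theorem, and mollify on a smaller scale. This gives smooth $4(M+1)$-Lipschitz maps $g_1:\operatorname{range}P\to\ker P$ and $g_2:\ker P\to\operatorname{range}P$. They take the prescribed values on neighborhoods of the data points.

The shears $S_1(x)=x+g_1(Px)$ and $S_2(x)=x+g_2(P^\perp x)$ have determinant one. They and their inverses are $5M$-Lipschitz. Since $S_1(x_i)=Px_i+P^\perp y_i$, the map $\Phi=S_2\circ S_1$ has the required properties. □

A *method of precision $a$* evaluates $H$ at points $x$ with $\|x\|\le K^a$. It receives a vector within distance $K^{-a}$ of $H(x)$, together with the exact derivatives of all orders at $x$. Its computations between evaluations are unrestricted.

**THEOREM 5.5.** *For every integer $a\ge1$ there are $b\ge1$ and $c>0$ such that the following holds for all large $n$ and all $K\ge n^b$. For every deterministic method of precision $a$ there are a map $H\in C^\infty(\mathbb R^n,\mathbb R^n)$ and admissible answers such that*

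(a) *$H$ satisfies* (A1)*, $\det H'$ is constant, and $\|H(0)\|\le2$;*

(b) *the first $\lfloor2^{cn}\rfloor$ evaluation points all satisfy $\|H(x)\|\ge1$.*

*If the evaluation points lie in $K^{-a}\mathbb Z^n$, the answers can be taken exact.*

*Proof.* By adding one query and decreasing $c$, we may assume $x_1=0$. Set

$$m=10a+10,\qquad M=K^{1/4}/5,\qquad\rho_j=2K^aM^{-j}\quad(0\le j\le m).$$

Take $C$ from Theorem 5.3 and put $b=5(C+1)$. For large $n$,

$$M\ge K^{1/5}\ge\sqrt m\,n^C+5,\qquad\rho_m\le2K^{-a-2}.$$

We answer the $i$th query with

$$\tilde y_i=\sqrt K\,(f_i-f_1,0)+e_n ,$$

where $f_i-f_1$ occupies the first $md\le n/4$ coordinates. We report the Jacobian $\sqrt K\,I$ and vanishing higher derivatives. Each query is then a function of the preceding $f_i$. For small $c$, Theorem 5.3 lets us choose the $f_i$ so that (5.1) and (5.2) hold for the first $N=\lfloor2^{cn}\rfloor$ queries.

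It remains to separate queries at distance less than $\rho_m$. Now that all queries are known, Proposition 2.1 gives a linear contraction $A:\mathbb R^n\to\mathbb R^{\lfloor n/4\rfloor}$ with $\|A(x_i-x_{i'})\|\ge\|x_i-x_{i'}\|/3$. Define, componentwise,

$$\psi_i=\rho_m\big(\cos(Ax_i/\rho_m),\ \sin(Ax_i/\rho_m)\big).$$

Then $\|\psi_i\|\le\sqrt n\,\rho_m$ and $\|\psi_i-\psi_{i'}\|\le\|x_i-x_{i'}\|$. If $\|x_i-x_{i'}\|\le\rho_m$, comparison of chords and arcs gives

$$\|\psi_i-\psi_{i'}\|\ge\frac2\pi\|A(x_i-x_{i'})\|\ge\frac15\|x_i-x_{i'}\| .$$

Put $y_i=(f_i-f_1,\psi_i,0)+K^{-1/2}e_n$. The first two blocks occupy at most $3n/4$ coordinates.

We verify (5.5). The upper bound follows from (5.1). For distances below $\rho_m$, the lower bound is supplied by $\psi$. Every other distance lies in $[\rho_j,M\rho_j]$ for some $1\le j\le m$, and then (5.2) supplies it.

Let $\Phi$ be given by Lemma 5.4, and set $H=\sqrt K\,\Phi$. Since $25M^2=\sqrt K$, the map $H$ satisfies (A1). Its determinant is constant, and the reported derivatives are exact. Moreover,

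$$\|H(x_i)-\tilde y_i\|=\sqrt K\,\|\psi_i\|\le2K^{-a-1}\le K^{-a}.$$

Thus the answers are admissible, and $\|H(0)\|\le2$. The last coordinate of every $H(x_i)$ equals $1$, which proves (b).

Distinct points of $K^{-a}\mathbb Z^n$ are at least $\rho_m$ apart. In that case we may take $\psi_i=0$, and the answers are exact. □

**COROLLARY 5.6.** *Fix an integer $a\ge7$, take $b$ from Theorem* 5.5*, and let $K=n^b$ with $n$ large. Consider the $C^\infty$ maps on $\mathbb R^n$ that satisfy* (A1)*, have constant determinant, and have $\|H(0)\|\le2$. In precision $a$, Algorithm* 3.1 *finds a point with $\|H(x)\|\le1/2$ within $O(K^2n^2\log n)$ evaluations, with probability at least $0.99$. Every deterministic method of precision $a$ needs $2^{\Omega(n)}$ evaluations in the worst case.*

*Proof.* Apply Theorem 4.4 from the point $0$, with $R_0=2$, $\varepsilon=1/2$, $\eta=0.01$, $D=1$ and $\kappa=0$. For large $n$ we have $N\le K^5$, and $\delta=K^{-7}$ is admissible. Each step has length at most $1$, so the first $N$ trial points have norm at most $K^5$. The lower bound is Theorem 5.5, with the output counted as one more query. □

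The maps of Theorem 5.5 satisfy the assumptions of [19] on $H$, and every point is BD-regular. The lower bound is also close to the cost of exhaustive search. The solution lies in the ball of radius $2$, which can be covered by $O(K)^n=2^{O(n\log n)}$ balls of radius $1/(4K)$.

## 6. Application to Mixed Complementarity Problems.

The problem $\mathrm{MCP}(F,X)$ asks for $x\in X$ with $F(x)^T(x'-x)\ge0$ for all $x'\in X$. With $P_X$ the projection onto $X$, its normal map [18] is

$$\mathcal N(z)=F(P_Xz)+z-P_Xz .$$

We have $\mathcal N(z)=y$ if and only if $z=x-F(x)+y$ for a solution $x$ of $\mathrm{MCP}(F-y,X)$. In that case $x=P_Xz$. We make two assumptions.

- **(A4)** $F(x)=x+G(x)$, where $G$ is Lipschitz on $\mathbb R^n$ and $\|G'(x)\|_*\le\beta$ almost everywhere.
- **(A5)** For every $y\in\mathbb R^n$, $\mathrm{MCP}(F-y,X)$ has exactly one solution $x(y)$, and $x(\cdot)$ is $\gamma$-Lipschitz.

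Assumption (A5) is a global form of strong regularity. We require neither monotonicity nor semismoothness of $F$.

**THEOREM 6.1.** *Under* (A4) *and* (A5)*, the map $H=(1+\beta\gamma)\mathcal N$ satisfies* (A1)–(A3) *on $\mathbb R^n$ with*

$$K=(1+\beta)(1+\beta\gamma),\qquad D=e^{\beta(1+\gamma)},\qquad\kappa=0 .$$

*With the probability, error tolerance and number of steps of Theorem* 4.4*, Algorithm* 3.1 *therefore yields an exact solution of $\mathrm{MCP}(F-y,X)$ for some $\|y\|\le\varepsilon$. It evaluates $F$ only in $X$.*

*Proof.* We have $\mathcal N(z)=z+G(P_Xz)$ and $\mathcal N^{-1}(y)=y-G(x(y))$. Since $G$ is $\beta$-Lipschitz, (A1) and (A2) follow.

If $\chi:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, then $\|(G\circ\chi)'\|_*\le\beta L$ almost everywhere. For a mollification of $G$ this is the chain rule. The bound passes to the weak-$*$ limit because nuclear-norm balls are closed and convex.

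The inequality $|\det(I+B)|\le e^{\|B\|_*}$ now gives

$$e^{-\beta\gamma}\le|\det\mathcal N'|\le e^\beta\qquad\text{almost everywhere},$$

which proves (A3). For the output $z$ of the algorithm, take $x=P_Xz$ and $y=\mathcal N(z)$. □

## 7. Conclusions.

For bi-Lipschitz equations with feasible Newton paths, one-sided control of the Jacobian determinant can replace the smoothness assumptions of global Newton theory [14, 15, 16]. A non-monotone method then has polynomial complexity. With the same trial steps, a method that never exceeds the initial residual may need exponential time. At polynomial accuracy and condition number, every deterministic method needs exponential time in the worst case.

Our results leave two questions unanswered. Theorem 5.5 does not cover constant $K$, or exact values at arbitrary real arguments. We also do not determine the optimal dependence on $D$. Under (A1) and (A2) alone, Theorem 4.4 applies only with the general bound $D=K^n$.
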